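# Rapid Gibbs Sampling for Discrete Distributions with Gaussian-Smoothed Concave Energies

Claude

*Autonomous unpublished manuscript*

## Abstract

Concavity of the energy makes continuous sampling tractable, but on a discrete domain it guarantees nothing by itself. We show that it does suffice after Gaussian smoothing at a suitable scale. Our targets are product distributions reweighted by $\mathbb E\,\rho(X(\theta)+G)$, where $X$ is a sum of per-coordinate feature vectors, $G$ is standard Gaussian, and $\rho$ is an arbitrary log-concave function. For $d$ binary variables, the Gibbs sampler has spectral gap at least $\delta/d$ if every squared feature norm, plus a cubic correlation term, is at most $1-\delta$. The constant 1 is sharp. For arbitrary finite alphabets and arbitrarily correlated features, it mixes in $O(d\log d)$ steps if changing one coordinate moves $X$ by at most a small multiple of $1/\sqrt{\log d}$. This order is optimal, and no fixed number of bounded derivatives can replace the smoothing. Under corresponding conditions on the design, we obtain guarantees for probit and logistic regression with discrete coefficients, and for sampling under hard linear constraints with slack.

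## 1 INTRODUCTION

Many discrete distributions have an energy that is a concave function of linear statistics. Examples include regression posteriors with quantized coefficients, diversity penalties in subset selection, and integer programs with soft constraints.

Informed proposals are designed to use such structure. Some differentiate a continuous extension of the energy (Grathwohl et al., 2021; Zhang et al., 2022), and the Newton proposal of Xiang et al. (2023) uses finite differences instead. Xiang et al. bound the bias of their sampler for quadratic energies and compare its spectral gap with that of another sampler. Such a comparison leaves open whether either chain mixes rapidly.

Table 1 summarizes the main spectral criteria for rapid mixing. They require a Hessian of small operator norm, or else a quadratic energy. In continuous space neither restriction is needed, because concavity only helps (Brascamp and Lieb, 1976). We therefore ask when concavity alone makes a discrete distribution easy to sample.

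**Table 1:** Spectral criteria for rapid mixing on discrete product spaces.

| | Quadratic energy | Non-quadratic energy |
|---|---|---|
| Small Hessian norm | Eldan et al. (2022) | Anari et al. (2024) |
| Large negative curvature | Mikulincer and Sohn (2025); Guo et al. (2026) | **This paper** (Gaussian-smoothed concave energies) |

We answer the question for Gaussian smoothings of log-concave functions. Our conditions involve only the features and hold uniformly over the function being smoothed. The contributions are as follows.

- We give a transfer principle that reduces every such energy to one variance inequality for Gaussian-weighted distributions.
- For binary variables we obtain a dimension-free condition for a spectral gap of order $1/d$, with a sharp constant.
- For arbitrary finite alphabets we prove $O(d\log d)$ mixing when single-coordinate steps have squared length at most $c/\log d$. The proof also shows that any sum of $d$ independent vectors this short becomes log-concave when a standard Gaussian is added.
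- We show that this scale is optimal up to a constant, and that finite smoothness does not suffice even at a polynomially smaller scale.

## 2 RELATED WORK

**Informed Proposal** Locally balanced proposals (Zanella, 2020) weight moves by a function of the likelihood ratio. The square-root weighting behind the Newton proposal drives our proof of Theorem 1.

**Spectral Condition** Bauerschmidt and Bodineau (2019) and Eldan et al. (2022) treat Ising models whose interaction spectrum has width below one. Anari et al. (2024) treat general binary energies whose multilinear extension has a small Hessian norm. They note that large negative eigenvalues can cause hardness (Koehler et al., 2022). Mikulincer and Sohn (2025) allow one large negative eigenvalue. The closest work is that of Guo, Spielman and Zhang (2026), who prove a spectral gap for Ising models with zero-diagonal interaction $J$ when $\lambda_{\max}(\tanh J)<1$, with $\tanh$ applied entrywise. Theorem 1 extends their criterion so that the target may be multiplied by a smoothed log-concave factor.

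**Counting under Linear Constraints** Morris and Sinclair (2004) and Dyer (2003) handle a constant number of knapsack constraints. Barvinok (2021) computes Gaussian-weighted counts for linear equations in quasi-polynomial time, under column sparsity and a weighted row-sum bound. Theorem 2 allows any convex set and any number of constraints, and restricts only the Euclidean norms of the columns.

**Proof Techniques** We borrow several ideas.

- Latent Gaussian variables appear in Albert and Chib (1993) and Bauerschmidt and Bodineau (2019).
- The two-coordinate calculation is a discrete Bochner argument (Boudou et al., 2006). Its conclusion for Ising models is due to Guo et al. (2026).
- Duplicate variables are classical (Lebowitz, 1974).
- Our Fourier estimate is related to Hoberg and Rothvoss (2019) and to lattice smoothing (Micciancio and Regev, 2007).
- The passage from covariance bounds to entropy follows Chen et al. (2021) and Anari et al. (2022).

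## 3 PRELIMINARY

Let $\Theta=\prod_{i=1}^d\Theta_i$ be finite, with $d\ge2$. A function on $\Theta$ is *additive* if it has the form $\sum_if_i(\theta_i)$. Given features $a_i:\Theta_i\to\mathbb R^m$, put
$$X(\theta)=\sum_{i=1}^da_i(\theta_i),\qquad \lambda=\max_i\max_{p,q\in\Theta_i}|a_i(p)-a_i(q)|^2,$$
where $|\cdot|$ is the Euclidean norm.

**Smoothed Concave Energy** Throughout, $\rho:\mathbb R^m\to[0,\infty)$ is log-concave and not almost everywhere zero, and $G\sim N(0,I_m)$. The target is
$$\pi(\theta)\propto e^{U(\theta)},\qquad U(\theta)=U_0(\theta)+\log\mathbb E\,\rho(X(\theta)+G).\tag{1}$$
The base energy $U_0$ is additive unless stated otherwise, and it may be arbitrarily large. The function $\rho$ may, for instance, be the indicator of any convex set with nonempty interior.

**Gibbs Sampler** One step resamples a uniformly chosen coordinate from its conditional law. Its spectral gap is
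$$\operatorname{Gap}=\inf_f\frac{\mathcal E_\pi(f)}{d\operatorname{Var}_\pi f},\qquad \mathcal E_\pi(f)=\sum_i\mathbb E_\pi\operatorname{Var}_\pi(f\mid\theta_{-i}).$$

**Finite Difference** On $\{-1,1\}^d$, let $\neg_i\theta$ be $\theta$ with coordinate $i$ flipped, and let $\partial_if(\theta)=\theta_i\,(f(\theta)-f(\neg_i\theta))/2$. This quantity does not depend on $\theta_i$.

**Classical Inequalities** We use three results, all found in Brascamp and Lieb (1976).

1. *Prékopa's theorem.* Marginals of log-concave functions are log-concave.
2. *The Prékopa–Leindler inequality.* If nonnegative functions satisfy $h(\frac{z+z'}2)^2\ge f(z)g(z')$ for all $z,z'$, then $(\int h)^2\ge\int f\int g$.
3. *The Brascamp–Lieb inequality.* Under a smooth density $e^{-W}$ with $\nabla^2W\succ0$, every smooth bounded $g$ satisfies $\operatorname{Var}g\le\mathbb E[\nabla g^\top(\nabla^2W)^{-1}\nabla g]$.

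## 4 CONCAVE ENERGIES VIA A TRANSFER PRINCIPLE

The target (1) is a mixture over $y\in\mathbb R^m$ of the distributions
$$\pi_y(\theta)=\frac{\exp\left(U_0(\theta)-\frac12|X(\theta)-y|^2\right)}{Z(y)},$$
which do not depend on $\rho$. A Poincaré inequality for every component need not give one for the mixture. We use a stronger inequality, in which linear functions of $X$ have constant exactly one.

**Lemma 1.** *Let $U_0$ and $f$ be arbitrary functions on $\Theta$. Let $D$ be a continuous concave function on the fully supported distributions on $\Theta$. Suppose that*
$$\operatorname{Var}_{\pi_y}(f+w^\top X)\le D(\pi_y)+|w|^2\qquad\text{for all }y,w\in\mathbb R^m.\tag{2}$$
*Then $Z$ is log-concave, and $\operatorname{Var}_\pi f\le D(\pi)$ for every $\rho$.*

We verify (2) in two ways. For Theorem 1, $f$ is arbitrary and $D(\nu)=\mathcal E_\nu(f)/\delta$. For Theorem 2, $f$ is additive and $D(\nu)$ is slightly larger than $\sum_i\operatorname{Var}_\nu f_i$. Both choices are concave in $\nu$, because a variance or expected conditional variance is a minimum of mean squared errors.

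## 5 AN ALTERNATIVE VIEW VIA THE NEWTON PROPOSAL

Write $\Delta_i=U(\neg_i\theta)-U(\theta)$. The binary Newton proposal with stepsize $\alpha$ flips coordinate $i$ with odds $\kappa e^{\Delta_i/2}$, where $\kappa=e^{-1/(2\alpha)}$. After rescaling time, its limit as $\kappa\to0$ is the jump process with rates $e^{\Delta_i/2}$. To prove Theorem 1, we solve the Poisson equation of this process for $\pi_y$. The square-root rates cancel the external fields on every two-dimensional face of the cube.

Our bounds also pass to the Metropolis-adjusted Newton algorithm (MANA). Suppose $|\Delta_i|\le\Lambda$ everywhere, and take $\kappa=e^{-\Lambda/2}/d$. The normalizer $\prod_i(1+\kappa e^{\Delta_i/2})$ is then at most $e$, so MANA moves to $\neg_i\theta$ with probability at least $\kappa e^{\Delta_i/2-1}$. The Gibbs sampler does so with probability at most $e^{\Delta_i/2}/(2d)$. The gap of MANA is therefore at least $2e^{-1-\Lambda/2}\operatorname{Gap}$.

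## 6 THEORETICAL ANALYSIS

This section states two mixing criteria and their limits. The proofs are in the appendix.

### 6.1 A Dimension-Free Criterion for Binary Variables

**Theorem 1.** *Let $\Theta=\{-1,1\}^d$ and $X(\theta)=A\theta$, where $A$ has columns $a_1,\dots,a_d$. Let $\delta>0$. If $U_0$ is additive and*
$$|a_i|^2+\frac13\sum_{j\ne i}|a_i^\top a_j|^3\le1-\delta\qquad\text{for every }i,\tag{3}$$
*then $\operatorname{Gap}\ge\delta/d$ for every $\rho$.*

*More generally, let $U_0$ be arbitrary. Let $T(\theta)$ have zero diagonal and off-diagonal entries $\tanh(\partial_i\partial_jU_0(\theta)-a_i^\top a_j)$. The same conclusion holds if*
$$A^\top A+T(\theta)\preceq(1-\delta)I\qquad\text{for every }\theta.\tag{4}$$

Correlations between features enter (3) only at third order, so $\|A\|_{\mathrm{op}}$ may grow with $d$.

### 6.2 Optimal Mixing for Arbitrary Alphabets

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $U_0$ be additive and let $\lambda\le c/\log d$. Then, for every $\rho$ and every distribution $\nu$ on $\Theta$,*
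$$\operatorname{KL}(\nu\|\pi)\le2\sum_i\mathbb E_\nu\operatorname{KL}\big(\nu(\cdot\mid\theta_{-i})\,\|\,\pi(\cdot\mid\theta_{-i})\big).\tag{5}$$
*From any initial state, the Gibbs sampler reaches total variation distance $\varepsilon$ in $O(d\log(d/\varepsilon))$ steps.*

The constants do not depend on $m$, $\rho$, $U_0$ or the alphabets. In the binary case, the Hessian of the energy can have norm of order $d/\log d$. The proof also gives the following statement about sums of random vectors.

**Theorem 3.** *Let $Y_1,\dots,Y_d$ be independent random vectors in $\mathbb R^m$, independent of $G$, each supported in a set of squared diameter at most $c/\log d$. Then $Y_1+\dots+Y_d+G$ has a log-concave density.*

### 6.3 Necessity of the Assumptions

**Theorem 4.** *Let $\Theta=\{-1,1\}^d$, $X=A\theta$ and $U_0=0$.*

1. *For every $\gamma>1$, there are targets (1) with $A=\sqrt\gamma\,I$ and $\operatorname{Gap}\le e^{-\Omega(d)}$.*
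2. *For infinitely many $d$, there are targets (1) with all $|a_i|^2\le80/\log d$ and $\operatorname{Gap}\le e^{-d^{1/3}}$.*
3. *Fix $k\ge2$. For infinitely many $d$, there is an energy $-\sum_j\phi((A\theta)_j)$ with all $|a_i|^2\le d^{-1/(5k)}$ and $\operatorname{Gap}\le e^{-d^{1/3}}$, where $\frac14\le\phi''\le\frac34$ and $|\phi^{(r)}|\le1$ for $2\le r\le k$.*

**Remark.** By part 3, a concave extension with many bounded derivatives does not ensure rapid Gibbs sampling, even when each flip is tiny on the scale of those derivatives.

## 7 APPLICATIONS

### 7.1 Probit Regression

**Corollary 1.** *Fix $0<r<\sigma^2$. Let $S\in\mathbb R^{m\times d}$ have independent $N(0,1/d)$ entries, with $m/d\to r$. With probability $1-o(1)$, the following holds simultaneously for every fully supported product prior on $\{-1,1\}^d$ and every $\rho$. The posterior with likelihood $\mathbb E\,\rho(S\theta+\sigma G)$ satisfies*
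$$\operatorname{Gap}\ge\frac{1-r/\sigma^2-o(1)}{d}.$$

Indicators of orthants give probit regression with arbitrary labels, and indicators of boxes give quantized measurements. The noise level $\sigma$ may be any positive constant, although the squared operator norm of $S/\sigma$ is about $\sigma^{-2}$ or more.

### 7.2 Logistic Regression

The likelihood need not be an exact Gaussian convolution. Let $\ell(u)=1/(1+e^{-u})$.

**Corollary 2.** *There is an absolute constant $c'>0$ with the following property. Let $m\ge2$, let $U_0$ be additive, and let $\lambda\le c'/(\log d\log m)$. Then the Gibbs sampler for $\pi\propto e^{U_0}\prod_{j=1}^m\ell(X_j)$ mixes in $O(d\log(d/\varepsilon))$ steps from any state.*

Labels and offsets can be absorbed into the features. The design is otherwise arbitrary.

### 7.3 Hard Linear Constraints

**Corollary 3.** *There is an absolute constant $C$ with the following property. Let $\mu$ be a product distribution, let $\lambda\le1$, and let $b\in\mathbb R^m$. Suppose that*
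$$\mu(X\le b-r\mathbf 1)\ge e^{-r}\qquad\text{for some }r\ge C\log(dm).$$
*Then $\mu(\cdot\mid X\le b)$ can be sampled within total variation distance $\varepsilon$ using $\operatorname{poly}(d,m,\log(1/\varepsilon))$ Gibbs updates.*

This target has no smoothing. The slack $r$ may be a power of $d$, so the feasible set can be far too rare for direct rejection sampling.

## 8 CONCLUSION

Under the conditions of Theorem 1 or Theorem 2, Gaussian smoothing makes every log-concave factor compatible with rapid Gibbs sampling. The constant $c$ and the exponent in Corollary 3 have not been optimized. Theorem 1 gives only a spectral gap, and we do not know whether (3) also implies $O(d\log d)$ mixing.

## References

Albert, J. and Chib, S. (1993). Bayesian analysis of binary and polychotomous response data. *JASA*.

Anari, N., Jain, V., Koehler, F., Pham, H. T. and Vuong, T.-D. (2022). Entropic independence: optimal mixing of down-up random walks. *STOC*.

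Anari, N., Jain, V., Koehler, F., Pham, H. T. and Vuong, T.-D. (2024). Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*.

Barvinok, A. (2021). Smoothed counting of 0-1 points in polyhedra. arXiv:2103.05488.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*

Boudou, A.-S., Caputo, P., Dai Pra, P. and Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*

Brascamp, H. and Lieb, E. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*

Chen, Z., Liu, K. and Vigoda, E. (2021). Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. *STOC*.

Dyer, M. (2003). Approximate counting by dynamic programming. *STOC*.

Eldan, R., Koehler, F. and Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Relat. Fields*.

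Göpfert, M. and Mack, G. (1982). Proof of confinement of static quarks in 3-dimensional U(1) lattice gauge theory for all values of the coupling constant. *Commun. Math. Phys.*

Grathwohl, W., Swersky, K., Hashemi, M., Duvenaud, D. and Maddison, C. (2021). Oops I took a gradient: scalable sampling for discrete distributions. *ICML*.

Guo, H., Spielman, D. A. and Zhang, X. (2026). Subgaussian vector balancing by an Ising model. arXiv:2610.18639.

Hoberg, R. and Rothvoss, T. (2019). A Fourier-analytic approach for the discrepancy of random set systems. *SODA*.

Holley, R. and Stroock, D. (1987). Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*

Koehler, F., Lee, H. and Risteski, A. (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*.

Lebowitz, J. (1974). GHS and other inequalities. *Commun. Math. Phys.*

Levin, D., Luczak, M. and Peres, Y. (2010). Glauber dynamics for the mean-field Ising model: cut-off, critical power law, and metastability. *Probab. Theory Relat. Fields*.

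Micciancio, D. and Regev, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.*

Mikulincer, D. and Sohn, Y. (2025). Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. arXiv:2512.22803.

Morris, B. and Sinclair, A. (2004). Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Comput.*

Xiang, Y., Zhu, D., Lei, B., Xu, D. and Zhang, R. (2023). Efficient informed proposals for discrete distributions via Newton's series approximation. *AISTATS*.

Zanella, G. (2020). Informed proposals for local MCMC in discrete spaces. *JASA*.

Zhang, R., Liu, X. and Liu, Q. (2022). A Langevin-like sampler for discrete distributions. *ICML*.

## A Proof of Lemma 1

Replace $w$ by $sw$ in (2) and let $s\to\infty$. This gives $\operatorname{Cov}_{\pi_y}(X)\preceq I$. Since
$$-\nabla^2\log Z(y)=I-\operatorname{Cov}_{\pi_y}(X),$$
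the function $Z$ is log-concave.

Assume first that $\rho$ is smooth, positive and strongly log-concave. Draw $y$ from the density $e^{-W}\propto\rho Z$, and then draw $\theta\sim\pi_y$. The marginal of $\theta$ is $\pi$, and $\nabla^2W\succ I-\operatorname{Cov}_{\pi_y}(X)\succeq0$.

The function $g(y)=\mathbb E_{\pi_y}f$ has gradient $\operatorname{Cov}_{\pi_y}(f,X)$. The law of total variance and the Brascamp–Lieb inequality give
$$\begin{aligned}
\operatorname{Var}_\pi f&\le\mathbb E_y\Big[\operatorname{Var}_{\pi_y}f+\sup_w\big(2w^\top\nabla g-w^\top\nabla^2W\,w\big)\Big]\\
&\le\mathbb E_y\sup_w\big[\operatorname{Var}_{\pi_y}(f+w^\top X)-|w|^2\big]\\
&\le\mathbb E_yD(\pi_y)\le D(\pi).
\end{aligned}$$

For general $\rho$, apply this to $\rho_n(y)=e^{-|y|^2/n}\,\mathbb E\rho(y+G/n)$, which is smooth, positive and strongly log-concave by Prékopa's theorem. The function $\rho$ is continuous almost everywhere and is bounded by the exponential of an affine function. By dominated convergence, the targets defined by $\rho_n$ converge to $\pi$. Continuity of $D$ finishes the proof. ∎

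## B Proof of Theorem 1

For additive $U_0$, the matrix $A^\top A+T$ has diagonal entries $|a_i|^2$ and off-diagonal entries $a_i^\top a_j-\tanh(a_i^\top a_j)$. Since $|x-\tanh x|\le|x|^3/3$, Gershgorin's theorem shows that (3) implies (4). We now assume (4).

### B.1 Definitions

Fix $y,w,f$, and take all expectations under $\nu=\pi_y\propto e^V$, where $V=U_0-\frac12|A\theta-y|^2$. For $i\ne j$ we have $T_{ij}=\tanh\partial_i\partial_jV$. Define
$$\xi_i=e^{-\theta_i\partial_iV}\partial_i\psi,\qquad L\psi=\sum_i\theta_i\xi_i=\frac12\sum_i\sqrt{\frac{\nu(\neg_i\theta)}{\nu(\theta)}}\,\big(\psi(\theta)-\psi(\neg_i\theta)\big).$$
Put $F=f+w^\top A\theta$. The operator $-L$ generates an irreducible chain that is reversible for $\nu$, so we can choose $\psi$ with $L\psi=F-\mathbb EF$.

Let $c_i=\cosh\partial_iV$. Given $\theta_{-i}$, the value $\theta_i$ has probability $e^{\theta_i\partial_iV}/(2c_i)$. Hence
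$$\begin{gathered}
\mathbb E[\xi_i\mid\theta_{-i}]=\frac{\partial_i\psi}{c_i},\qquad \mathbb E[\xi_i^2\mid\theta_{-i}]=(\partial_i\psi)^2,\\
\mathbb E[F\theta_i\xi_i\mid\theta_{-i}]=\frac{\partial_iF\,\partial_i\psi}{c_i},\qquad \operatorname{Var}(f\mid\theta_{-i})=\frac{(\partial_if)^2}{c_i^2}.
\end{gathered}\tag{6}$$

### B.2 A Two-Coordinate Identity

Fix $i\ne j$ and all other coordinates. On the resulting face, $V=h_0+h_i\theta_i+h_j\theta_j+J\theta_i\theta_j$ and $T_{ij}=\tanh J$. Therefore
$$\nu(\theta)\,\xi_i\xi_j=C e^{-J\theta_i\theta_j}\,\partial_i\psi\,\partial_j\psi,$$
where $C>0$ is constant on the face. For $s=\pm1$ we have $(s+\tanh J)e^{-Js}=s/\cosh J$. Summing over the four vertices gives
$$\sum\nu(\theta)(\theta_i\theta_j+T_{ij})\xi_i\xi_j=\frac C{\cosh J}\Big(\sum_{\theta_j}\theta_j\partial_i\psi\Big)\Big(\sum_{\theta_i}\theta_i\partial_j\psi\Big)=\frac{4C(\partial_i\partial_j\psi)^2}{\cosh J}\ge0.$$
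Now sum over all faces and all pairs, and use (4):
$$\operatorname{Var}F=\mathbb E(L\psi)^2\ge\mathbb E\,\xi^\top(I-T)\xi\ge\delta\,\mathbb E|\xi|^2+\mathbb E|A\xi|^2.\tag{7}$$

### B.3 Conclusions

By (6), Cauchy–Schwarz and (7),
$$\begin{aligned}
\operatorname{Var}F=\mathbb E[F\,L\psi]&=\sum_i\mathbb E\frac{\partial_if\,\partial_i\psi}{c_i}+w^\top A\,\mathbb E\xi\\
&\le\sqrt{\mathcal E_\nu(f)\,\mathbb E|\xi|^2}+|w|\sqrt{\mathbb E|A\xi|^2}\\
&\le\sqrt{\mathcal E_\nu(f)/\delta+|w|^2}\,\sqrt{\operatorname{Var}F}.
\end{aligned}$$
This is (2) with $D(\nu)=\mathcal E_\nu(f)/\delta$. Lemma 1 gives $\operatorname{Var}_\pi f\le\mathcal E_\pi(f)/\delta$ for every $f$. ∎

## C Proof of Theorems 2 and 3

### C.1 Definitions

Put $\gamma=c/\log d$ and $\tau=e^{-1/(4\gamma)}=d^{-1/(4c)}$. Implied constants are absolute, and $c$ is sufficiently small relative to them. In C.2 only, $\pi$ denotes the number $3.14\ldots$

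Let $B$ have columns $b_1,\dots,b_n\in\mathbb R^m$, with $n\le d$ and $|b_i|^2\le\gamma$. For $z\sim N(0,I_m)$ and $S\subseteq[n]$, define
$$\varphi_i=b_i^\top z,\qquad F_S=\prod_{i\in S}|\cos\varphi_i|,\qquad E=\{|\varphi_i|\le1\text{ for all }i\le n\}.$$

We will use one observation twice. Suppose a density is proportional to $e^{-|z|^2/2}H(z)$, with $H$ even and log-concave. Under this density,
$$\mathbb Ee^{u^\top z}\le e^{|u|^2/2}\qquad\text{for all }u.\tag{8}$$
Indeed, $u\mapsto\int e^{-|z-u|^2/2}H(z)\,dz$ is even and log-concave, so it is largest at zero.

### C.2 A Fourier Tail Bound

**Lemma 2.** *For every $S$, we have $\mathbb E[F_S\mathbf 1_{E^c}]\le\tau\,\mathbb E[F_S\mathbf 1_E]$.*

*Proof.* For $k\in\mathbb Z^S$, let
$$g_k(z)=e^{-|z|^2/2}F_S\prod_{i\in S}\mathbf 1\{|\varphi_i-\pi k_i|<\pi/2\},\qquad I_k=\int g_k,\qquad M_k=\max g_k.$$

**(1) Comparing cells.** We have $\cos(p+q)\cos(p-q)\le\cos^2p\cos^2q$. Moreover, $|p\pm q|<\pi/2$ implies $|p|,|q|<\pi/2$. Together with the parallelogram law, this gives
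$$g_k(z)\,g_{-k}(z')\le g_0\Big(\frac{z+z'}2\Big)^2g_k\Big(\frac{z-z'}2\Big)^2\le M_k^2\,g_0\Big(\frac{z+z'}2\Big)^2.$$
Since $I_{-k}=I_k$, the Prékopa–Leindler inequality yields $I_k\le M_kI_0$.

**(2) Counting cells.** Draw $\tilde z\sim N(0,2I)$ and define a random $\tilde k\in\mathbb Z^S$ as follows. If $b_i^\top\tilde z$ is within $1/8$ of a point $\pi(j+\frac12)$, choose $\tilde k_i\in\{j,j+1\}$ by an independent fair coin. Otherwise let $\tilde k_i$ be the integer nearest to $b_i^\top\tilde z/\pi$.

The symmetric set $R=\{u:|b_i^\top u|\le1/8\text{ for all }i\}$ contains $\tilde z$ with probability at least $1-2de^{-1/(256\gamma)}\ge\frac12$. Fix $k$ with $M_k>0$, and let $z_k$ maximize $g_k$. By symmetry,
$$\mathbb P(\tilde z\in z_k+R)=e^{-|z_k|^2/4}\,\mathbb E\big[\mathbf 1_R(\tilde z)\cosh(z_k^\top\tilde z/2)\big]\ge\tfrac12e^{-|z_k|^2/4}.$$

On this event, every coordinate that uses no coin has $\tilde k_i=k_i$. If coordinate $i$ uses a coin, then $b_i^\top z_k$ is within $1/4$ of the corresponding point $\pi(j+\frac12)$. The coin then gives $k_i$ with probability $\frac12\ge|\cos(b_i^\top z_k)|^{1/2}$. Thus $\mathbb P(\tilde k=k)\ge\frac12\sqrt{M_k}$, and so $\sum_k\sqrt{M_k}\le2$.

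**(3) Summing.** If $k\ne0$ and $M_k>0$, then $|z_k|^2\ge\pi^2/(4\gamma)$, so $\sqrt{M_k}\le e^{-1/(2\gamma)}$. Steps (1) and (2) give
$$\sum_{k\ne0}I_k\le2e^{-1/(2\gamma)}I_0.$$
Applying (8) to the density $g_0/I_0$ and taking a union bound gives $\int_{E^c}g_0\le2de^{-1/(2\gamma)}I_0$. Consequently
$$\mathbb E[F_S\mathbf 1_{E^c}]\le(2d+2)e^{-1/(2\gamma)}\,\mathbb EF_S\le\tfrac\tau2\,\mathbb EF_S,$$
which implies the claim. ∎

### C.3 The Symmetric Case

**Lemma 3.** *Let $t\in\{-1,1\}^n$ have law proportional to $e^{-|Bt|^2/2}$. For all $v,w$,*
$$\mathbb E(v^\top t+w^\top Bt)^2\le(1+4\gamma)|v|^2+|w|^2.$$

*Proof.* First let $|v|^2+|w|^2=\sqrt\tau\le d^{-2}$. The Gaussian Fourier formula gives
$$Q(v,w):=2^{-n}\sum_te^{v^\top t-|Bt-w|^2/2}=\mathbb E_z\Big[e^{-\mathrm iw^\top z}\prod_i\cosh(v_i+\mathrm i\varphi_i)\Big].$$
The integrand has modulus $\prod_i(\cos^2\varphi_i+\sinh^2v_i)^{1/2}$. Put $Q_0=\mathbb E[F_{[n]}\mathbf 1_E]$. By Lemma 2, $Q(0,0)\ge(1-\tau)Q_0$.

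On $E^c$, bound the modulus by $\sum_SF_S\prod_{i\notin S}|\sinh v_i|$. Since $\cos\varphi_i\ge\frac12$ on $E$, Lemma 2 gives $\mathbb E[F_S\mathbf 1_{E^c}]\le\tau2^{n-|S|}Q_0$. This region therefore contributes at most
$$\tau Q_0\prod_i(1+2|\sinh v_i|)=O(\tau)\,Q_0.$$

On $E$ we have $\cos^{-2}\varphi_i\le1+3\varphi_i^2$, so the modulus is at most
$$F_{[n]}\Big(1+\frac12\sum_iv_i^2(1+3\varphi_i^2)+O(\tau)\Big).$$
Applying (8) with $H=F_{[n]}\mathbf 1_E$ gives $\mathbb E[\varphi_i^2F_{[n]}\mathbf 1_E]\le\gamma Q_0$.

The variable $Y=v^\top t+w^\top Bt$ is symmetric. Hence
$$1+\tfrac12\mathbb EY^2\le\mathbb Ee^Y=e^{|w|^2/2}\frac{Q(v,w)}{Q(0,0)}\le1+\frac{(1+3\gamma)|v|^2+|w|^2}2+O(\tau).$$
By homogeneity, $\mathbb EY^2\le p|v|^2+q|w|^2$ for all $v,w$, where $p=1+3\gamma+\tau'$, $q=1+\tau'$ and $0\le\tau'=O(\sqrt\tau)$.

It remains to make the second coefficient exactly one. The variable $Y$ depends only on $u=v+B^\top w$, and
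$$\min_{v+B^\top w=u}\big(p|v|^2+q|w|^2\big)=u^\top\big(p^{-1}I+q^{-1}B^\top B\big)^{-1}u.\tag{9}$$
We have $\|B\|_{\mathrm{op}}^2\le d$ and $(d+1)\tau'\le\gamma/2$. It follows that
$$p^{-1}I+q^{-1}B^\top B\succeq(1+4\gamma)^{-1}I+B^\top B.$$
Invert this inequality and apply (9) with the coefficients $1+4\gamma$ and $1$. ∎

### C.4 Arbitrary Alphabets

Let $f=\sum_if_i$ be additive, put $F=f+w^\top X$, and draw $\theta,\theta'$ independently from $\pi_y$. Condition on all the unordered pairs $\{\theta_i,\theta_i'\}=\{p_i,q_i\}$, each listed in a fixed order. Let $t_i=1$ if $\theta_i=p_i$ and $t_i=-1$ if $\theta_i=q_i$, using an independent fair sign when $p_i=q_i$. Set
$$b_i=\frac{a_i(p_i)-a_i(q_i)}{\sqrt2},\qquad v_i=\frac{f_i(p_i)-f_i(q_i)}{\sqrt2}.$$

The conditioning fixes $U_0(\theta)+U_0(\theta')$ and $X(\theta)+X(\theta')$. By the parallelogram law, $t$ has conditional law proportional to $e^{-|Bt|^2/2}$. Also $F(\theta)-F(\theta')=\sqrt2\,(v^\top t+w^\top Bt)$. With $\eta=4\gamma$, Lemma 3 gives
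$$\operatorname{Var}_{\pi_y}F=\tfrac12\mathbb E\big(F(\theta)-F(\theta')\big)^2\le(1+\eta)\,\mathbb E|v|^2+|w|^2=(1+\eta)\sum_i\operatorname{Var}_{\pi_y}f_i+|w|^2.$$

Lemma 1 now shows that $Z$ is log-concave. This proves Theorem 3 for finitely supported vectors. The general case follows by weak approximation within the supports, under which the smoothed densities converge pointwise.

Lemma 1 also gives
$$\operatorname{Var}_\pi\Big(\sum_if_i\Big)\le(1+\eta)\sum_i\operatorname{Var}_\pi f_i.\tag{10}$$
Additive tilts only change $U_0$, and fixing coordinates only translates $\rho$. Hence (10) holds with the same $\eta$ for every additive tilt of every conditional law of $\pi$.

### C.5 From Variance to Entropy

Use as sufficient statistics the indicators of all but one value of each coordinate. Let $\Gamma(x)$ be the minimum of $\operatorname{KL}(\nu\|\pi)$ over laws $\nu$ with mean statistics $x$. Let $\Gamma_0(x)=\sum_i\operatorname{KL}(\nu_i\|\pi_i)$, where the marginals $\nu_i$ are determined by $x$.

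For interior $x$, Legendre duality gives $\nabla^2\Gamma=\Sigma^{-1}$, where $\Sigma$ is the covariance of the statistics under the additive tilt of $\pi$ with mean $x$. Similarly, $\nabla^2\Gamma_0$ is the inverse of the block diagonal of $\Sigma$. By (10), $(1+\eta)\Gamma-\Gamma_0$ is convex. It vanishes together with its gradient at the mean of $\pi$. Extending to the boundary by continuity, we get
$$\sum_i\operatorname{KL}(\nu_i\|\pi_i)\le(1+\eta)\operatorname{KL}(\nu\|\pi).\tag{11}$$
The same bound holds for every conditional law of $\pi$.

Let $e_k$ be the average, over sets $S$ of size $k$, of $\mathbb E_\nu\operatorname{KL}(\nu(\cdot\mid\theta_{S^c})\|\pi(\cdot\mid\theta_{S^c}))$. The chain rule and (11) give $e_k-e_{k-1}\le(1+\eta)e_k/k$. Hence
$$e_d\le de_1\prod_{k=2}^d\Big(1-\frac\eta{k-1}\Big)^{-1}\le de_1\exp\big(2\eta(1+\log d)\big)\le2de_1,$$
which is (5).

### C.6 Conclusions

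By convexity of the KL divergence, one Gibbs step reduces it from $e_d$ to at most $e_d-e_1\le(1-\frac1{2d})e_d$. It remains to bound the divergence after a short burn-in.

The Hessian of $u\mapsto-\log\mathbb E\rho(u+G)$ is positive semidefinite by Prékopa's theorem. It equals $I$ minus a covariance matrix, so it is at most $I$. The range of $X$ has diameter at most $d$. By Taylor's theorem, $U$ is therefore an additive function plus a remainder of oscillation at most $d^2$.

Let $\mu$ be the product law of that additive function. Then $\pi\ge e^{-d^2}\mu$, and any update of coordinate $i$ produces the value $p$ with probability at most $e^{d^2}\mu_i(p)$. Fix a sequence of updates that visits every coordinate. Conditioning successively at the last update of each coordinate shows that the final law is at most $e^{d^3}\mu\le e^{2d^3}\pi$. Its KL divergence from $\pi$ is at most $2d^3$.

After $\lceil d\log(2d/\varepsilon)\rceil$ steps, every coordinate has been visited except with probability $\varepsilon/2$. On that event, Pinsker's inequality shows that another $\lceil2d\log(4d^3/\varepsilon^2)\rceil$ steps give total variation distance at most $\varepsilon/2$. ∎

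## D Proof of Theorem 4

**Part 1.** Let $\rho(y)=e^{-R|y_\perp|^2/2}$, where $y_\perp$ is the component of $y$ orthogonal to $\mathbf 1$. Up to a constant, $U=\frac\beta{2d}(\sum_i\theta_i)^2$ with $\beta=\gamma R/(1+R)$. For large $R$ this is the Curie–Weiss model with $\beta>1$, whose gap is exponentially small (see Levin et al., 2010).

**Parts 2 and 3.** Here $\pi$ denotes the number. The construction uses the fact that integer-valued fields generate a periodic effective potential, a mechanism familiar from Göpfert and Mack (1982).

Let $N$ be large and odd, let $M=N+1$, and split $d=MN$ spins into $M$ groups of size $N$. Write $n_j$ for the group sums and $\bar n$ for their average. Set $(A\theta)_j=\sqrt\gamma\,(n_j-\bar n)$, so that $|a_i|^2\le\gamma$. Take the energy $-\sum_j\phi((A\theta)_j)$, with
$$\phi(u)=u^2/4-\epsilon\cos(\pi u/\sqrt\gamma).$$

- For part 2, let $\epsilon=0$ and $\gamma=4\pi^2/\log N$. This is (1) with $\rho(y)=e^{-|y|^2/2}$.
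- For part 3, let $\gamma=N^{-1/(2k)}$ and $\epsilon=\frac14(\sqrt\gamma/\pi)^k$.

For large $N$, the stated bounds on $|a_i|^2$ and on the derivatives of $\phi$ hold.

Let $\psi(t)=e^{-\gamma t^2/4+\epsilon\cos\pi t}$, and let $S_0$ and $S_1$ be its sums over the even and the odd integers. With $q=e^{-\pi^2/\gamma}$, Poisson summation gives
$$\frac{S_0}{S_1}=e^{2\epsilon}\,\frac{\sum_{j\in\mathbb Z}q^{j^2}}{\sum_{j\in\mathbb Z}(-1)^jq^{j^2}}\ge e^{2\epsilon}(1+2q)\ge1+\Omega(N^{-1/4}).$$
The implied constant may depend on $k$.

Let $p$ be the law of a sum of $N$ fair signs. The ratio $p(n+2)/p(n)=(N-n)/(N+n+2)$ shows that $p(1)(1-n^2/N)\le p(n)\le p(1)$ for odd $n$. The event $\bar n=s$ has probability proportional to
$$Z_s=\sum_{n:\,\bar n=s}\ \prod_jp(n_j)\psi(n_j-s).$$
Dropping the constraint gives $Z_0\le(p(1)S_1)^M$.

To bound $Z_1$ from below, keep only the terms with every $|n_j-1|\le N^{1/4}$. Since $\gamma\ge N^{-1/4}$, this truncation removes at most an $O(N^{-1/2})$ fraction of $S_0$. A sum of an even number of independent, identically distributed symmetric variables has its largest atom at zero, by Cauchy–Schwarz. The sum of the truncated variables $n_j-1$ takes at most $MN^{1/4}+1$ values. Therefore
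$$Z_1\ge\frac{\big(p(1)S_0(1-O(N^{-1/2}))\big)^M}{MN^{1/4}+1}.$$

It follows that $\zeta:=\mathbb P(\sum_i\theta_i=0)\le Z_0/Z_1\le e^{-\Omega(N^{3/4})}=e^{-\Omega(d^{3/8})}$. The energy is even, so $\operatorname{sign}(\sum_i\theta_i)$ has variance $1-\zeta$. Since $d$ is even, a single flip changes this sign only by entering or leaving the zero level. Using it as a test function gives $\operatorname{Gap}\le\zeta/(1-\zeta)\le e^{-d^{1/3}}$ for large $N$. ∎

## E Proofs for the Applications

### E.1 Proof of Corollary 1

Put $A=S/\sigma$ and replace $\rho(y)$ by $\rho(\sigma y)$. Bernstein's inequality and a union bound show that, with probability $1-o(1)$,
$$|a_i|^2=r/\sigma^2+o(1),\qquad |a_i^\top a_j|=O\big(\sqrt{\log d/d}\big)$$
uniformly over $i\ne j$. The cubic term in (3) is then $o(1)$, and Theorem 1 applies. ∎

### E.2 Proof of Corollary 2

Let $g,g'$ be independent standard normals, let $b_0$ be a small absolute constant, and let $0<s\le1$. Define the real function
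$$\rho_0(u)=\mathbb E\big[\ell(u+\mathrm isg')\,\mathbf 1\{|sg'|\le b_0\}\big].$$

With $q=1-\ell(u)$, we have $\ell(u+\mathrm ib)/\ell(u)=(1+q(e^{-\mathrm ib}-1))^{-1}$. Thus $\rho_0$ is a positive multiple of $\ell(u)R(q)$, where $R-1$, $R'$ and $R''$ are $O(b_0)$ on $[0,1]$. Since $dq/du=(\log\ell)''=-q(1-q)$,
$$(\log\rho_0)''=-q(1-q)\,(1+O(b_0))<0.$$

Put $\zeta=s(g+\mathrm ig')$. In $\mathbb E\rho_0(u+sg)$, the event $|\zeta|\le b_0$ contributes exactly $\ell(u)(1-e^{-b_0^2/(2s^2)})$, by the mean value property. Elsewhere the integrand has modulus at most $2e^{s|g|}\ell(u)$. Cauchy–Schwarz gives, uniformly in $u$,
$$\mathbb E\rho_0(u+sg)=\ell(u)\big(1+O(e^{-b_0^2/(4s^2)})\big).$$

Choose $s^2$ to be a small multiple of $1/\log m$, so that the relative error is at most $1/(4m)$. Then $\pi$ is within a constant factor of the target (1) with features $a_i/s$ and $\rho(y)=\prod_j\rho_0(sy_j)$. Theorem 2 applies to that target when $c'$ is small.

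Changing a density by a bounded factor changes the constant in (5) by a bounded factor, by the perturbation argument of Holley and Stroock (1987). Section C.6 then applies with different absolute constants. ∎

### E.3 Proof of Corollary 3

Discard values of $\mu$-probability zero. Put $\sigma^2=(\log d)/c$ and $s=12\sigma^2+2\sigma\sqrt{\log(2m)}$. Then
$$s=O(\log(dm)),\qquad \frac{s^2}{2\sigma^2}\ge3s+\log(2m).$$
Choose $C$ so that $r\ge4s$. With $\Phi$ the standard normal distribution function, define
$$\omega_t(\theta)=\prod_j\Phi\Big(\frac{b_j+t-X_j(\theta)}\sigma\Big),\qquad h(t)=\log\mathbb E_\mu\omega_t=\log\mathbb P(X+\sigma G\le b+t\mathbf 1).$$
By Theorem 3 and Prékopa's theorem, $h$ is concave.

If $X\le b+(t-s)\mathbf 1$, a union bound gives $\omega_t\ge\frac12$. The hypothesis therefore implies $h(s-r)\ge-r-\log2$. Since $h\le0$, its slope on $[-s,\infty)$ is at most $(r+\log2)/(r-2s)\le3$.

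For $x\le0$ we have $\Phi(x-s/\sigma)\le e^{-s^2/(2\sigma^2)}\Phi(x)$. Thus $\omega_{-s}\le e^{-s^2/(2\sigma^2)}\omega_0$ at every infeasible point, and
$$e^{h(-s)}\le\mu(X\le b)+e^{-s^2/(2\sigma^2)}e^{h(0)}\le\mu(X\le b)+\tfrac12e^{h(-s)}.$$
Hence $\mu(X\le b)\ge\frac12e^{h(-s)}\ge\frac12e^{-6s}e^{h(s)}$.

Now draw from the distribution proportional to $\mu\,\omega_s$, which Theorem 2 covers. Accept with probability $\mathbf 1\{X\le b\}/(2\omega_s)$, which is at most one. With exact draws, an accepted point has law $\mu(\cdot\mid X\le b)$, and the acceptance probability is at least $\frac14e^{-6s}=(dm)^{-O(1)}$. It suffices to make $n=\lceil4e^{6s}\log(2/\varepsilon)\rceil$ independent trials, running each chain to accuracy $\varepsilon/(2n)$. ∎
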